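# A short proof of the Levy–Razin theorem on social learning in networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we give a short proof of the theorem of Levy and Razin on individuals who repeatedly multiply their neighbours' posteriors. Take a strongly connected, aperiodic network of at least two individuals, whose initial posteriors are continuous densities with full support on $[0,1]$. All beliefs concentrate on the modes of a product of the initial posteriors weighted by eigenvector centrality. If the mode is unique, they all converge to the point mass on it. The proof traps each posterior between two powers of one fixed function, and needs from Perron–Frobenius theory only the existence of the eigenvector. The original statement also asserts a common limit when there are several modes. Two examples show that this assertion is false.

## 1 Introduction

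In this paper we revisit Theorem 1 in Levy and Razin's working paper *A simple Bayesian heuristic for social learning and groupthink* (henceforth LR).¹ Individuals in a strongly connected and aperiodic network share a uniform prior on $[0,1]$ and start from continuous, full support posteriors $h_0^j$. In each round they treat the posteriors they hear as independent evidence, and so multiply them. The theorem says that (i) beliefs have a common limit, (ii) the limit is supported on the modes of $\prod_j (h_0^j)^{\alpha_j}$, and (iii) the weights $\alpha$ form the Perron–Frobenius eigenvector of the network.

The difficulty is that after $k$ rounds the exponents on the initial posteriors are only approximately proportional to $\alpha$, and the error is then raised to an exponentially large power. LR invoke the limit theorem for powers of a primitive matrix, and control the error by a continuity argument on each side of a mode. Rahimian and Jadbabaie (2016) obtain concentration for a finite state space, where states can be compared in pairs. Anunrojwong and Sothanaphan (2018), the closest work besides LR, treat infinite state spaces. They also use the matrix limit theorem. They formulate a master theorem around perturbations of the weighted product, and then apply it to continuous beliefs (their Theorems 5.10 and 6.9 and Corollary 6.10).

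We replace approximation by monotonicity. Rescale the initial posteriors so that they are at most one. Raising an exponent can then only lower the product. Hence, if the vector of exponents lies between two multiples of $\alpha$, the unnormalized posterior lies between two powers of the weighted product, at all states simultaneously. One inequality then handles every set of modes, finite or infinite, as well as densities with zeros. That the two multiples are asymptotically equal takes a few more lines, so the matrix limit theorem is not needed either.

The ingredients are classical. Comparing two level sets is the basic estimate in Laplace's method (see Hwang 1980). Following a rising minimum and a falling maximum is Markov's argument for the convergence of a chain (see Biswas 2022, Section 3). Our two powers may also be viewed as a particularly simple choice of perturbations in the spirit of Anunrojwong and Sothanaphan. The simplification comes from noticing that, after rescaling, Markov's minimum and maximum are exactly the two numbers that Laplace's estimate requires.

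One part of the original statement needs a correction. LR prove (i) for a unique mode, an assumption they present as a convenience. It is in fact needed: with two modes, individuals may converge to different beliefs, or fail to converge (Section 4). We therefore prove (ii) and (iii) for an arbitrary set of modes, in a form that does not presuppose a limit, and (i) for a unique mode.

---
¹ The heuristic is developed further in Levy and Razin (2018). All our comments on statements and proofs refer to the working paper. We have not compared them with the text of the journal article.

## 2 The Model

There are $n\ge 2$ individuals. Let $T_{ij}=1$ if $i$ hears $j$, and $T_{ij}=0$ otherwise. Links may be directed. The network is strongly connected and aperiodic, that is, there is an $m\ge1$ such that every entry of $T^m$ is at least $1$.

We use one standard fact (Meyer 2000, Chapter 8): such a matrix has a strictly positive left eigenvector, unique up to scale, with a positive eigenvalue. This is the Perron–Frobenius eigenvector that appears in the statement of the theorem. We write it as a row vector, with

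$$\alpha T=r\alpha,\qquad \alpha_j>0,\qquad \sum_j\alpha_j=1 .$$

The common prior on $\omega\in[0,1]$ is uniform. The initial posteriors $h_0^j$ are continuous densities with full support, and they are updated by

$$h_{k+1}^i(\omega)\ \propto \prod_{j:\,T_{ij}=1}h_k^j(\omega). \tag{1}$$

Let $\mu_k^i$ be the distribution with density $h_k^i$. Define

$$f_j=\frac{h_0^j}{\max h_0^j},\qquad g=\prod_j f_j^{\alpha_j},\qquad M=\arg\max g .$$

Thus $0\le f_j\le1$, and $M$ is the set of modes (global maximizers) of $\prod_j(h_0^j)^{\alpha_j}$. Exponents add when posteriors are multiplied, so induction on (1) gives

$$h_k^i=\frac{F_k^i}{\int_0^1F_k^i},\qquad\text{where } F_k^i=\prod_j f_j^{(T^k)_{ij}}, \tag{2}$$

with the convention $0^0=1$. Each $f_j$ is positive on a dense open set, so all of them are positive on some common interval. Hence $\max g>0$ and the denominators in (2) are positive.

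## 3 Limit beliefs in networks

**Theorem 1:** *In the model of Section 2:*

*(a) For every individual $i$ and every open $U\subseteq[0,1]$ containing $M$, we have $\mu_k^i(U)\to1$. In particular, any limit in distribution of her beliefs, along the full sequence or a subsequence, is supported on a subset of $M$.*

*(b) If $M=\{\omega^*\}$, the beliefs of all individuals converge in distribution to the same limit, the point mass on $\omega^*$.*

The idea of the proof can be seen in a small network.

**Example 1:** The star network: As in Example 3 of LR, let

$$T=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix},$$

so that $\alpha$ is parallel to $(\sqrt2,1,1)$. After four rounds the exponents of individual 2 are $(12,9,8)$. This vector lies between $8(\sqrt2,1,1)$ and $9(\sqrt2,1,1)$. Writing $G=f_1^{\sqrt2}f_2f_3$, we get

$$G^9\le f_1^{12}f_2^{9}f_3^{8}\le G^8$$

at every state, whatever the initial posteriors are.

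**Proof of Theorem 1:** Fix $i$ and let $p_k$ be row $i$ of $(T/r)^k$. Let $s_k$ and $t_k$ be the smallest and the largest of the $n$ ratios $p_{k,j}/\alpha_j$. Then, coordinate by coordinate,

$$s_k\alpha\le p_k\le t_k\alpha. \tag{3}$$

*Claim 1: $r>1$, and $s_k$ and $t_k$ converge to a common limit $c>0$.*

Proof: Each coordinate of $\alpha T^m=r^m\alpha$ is at least $1$. Summing the coordinates gives $r^m\ge n>1$.

Multiplying on the right by $T/r$ preserves inequalities, fixes $\alpha$, and takes $p_k$ to $p_{k+1}$. By (3), $s_k$ is therefore nondecreasing and $t_k$ is nonincreasing. Both converge, and their limits are at least $s_m>0$.

The vector $p_k-s_k\alpha$ is nonnegative, and one of its coordinates is at least $(t_k-s_k)\min_j\alpha_j$. Multiply it by $(T/r)^m$, whose entries are all at least $r^{-m}$. Every coordinate of the result, $p_{k+m}-s_k\alpha$, is at least $\delta(t_k-s_k)$, where $\delta=r^{-m}\min_j\alpha_j$. As $\alpha_j\le1$, this gives

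$$s_{k+m}-s_k\ge\delta\,(t_k-s_k).$$

The left side tends to zero, so the two limits coincide. □

*Claim 2: If $0<a<\max g$, then $\mu_k^i(g\le a)\to0$.*

Proof: Since $0\le f_j\le1$, (2) and (3) give, for $k\ge m$,

$$g^{\,r^kt_k}\ \le\ F_k^i\ \le\ g^{\,r^ks_k}.$$

Choose $b$ with $a<b<\max g$. The set $\{g>b\}$ is open and nonempty, so it has Lebesgue measure $\ell>0$. Using the upper bound on $\{g\le a\}$ and the lower bound on $\{g>b\}$,

$$\mu_k^i(g\le a)\ \le\ \frac{\int_{\{g\le a\}}F_k^i}{\int_{\{g>b\}}F_k^i}\ \le\ \frac1\ell\left(\frac{a^{s_k}}{b^{t_k}}\right)^{r^k}. \tag{4}$$

By Claim 1, the ratio in parentheses tends to $(a/b)^c<1$ and $r^k\to\infty$. □

Now let $U\supseteq M$ be open. Its complement is compact and disjoint from $M$, so it lies in $\{g\le a\}$ for some $0<a<\max g$. By Claim 2, $\mu_k^i(U)\to1$. Claim 2 also implies that any limit in distribution gives zero mass to each open set $\{g<a\}$ with $a<\max g$, and these sets increase to the complement of $M$. This proves (a), and (b) is the case $M=\{\omega^*\}$. ∎

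A reader who grants the matrix limit theorem quoted by LR may skip the argument that $s_k$ and $t_k$ converge, since that theorem says $p_k\to c\alpha$. What remains is essentially (4). The same inequality shows that the mass outside any neighbourhood of $M$ vanishes doubly exponentially in $k$.

### 3.1 Relaxing the assumptions on the state space

The proof of Claim 2 does not use the order of $[0,1]$, and it uses continuity only to ensure $\ell>0$. It therefore extends with almost no change.

**Remark 1:** *Let the prior be a measure $\pi$, proper or improper, on any measurable space. Write beliefs as densities with respect to $\pi$, updated by (1). Suppose that the initial densities are bounded and that their product is not zero almost everywhere. Define $f_j$ and $g$ as above, with suprema in place of maxima. Then $\mu_k^i(g\le a)\to0$ for every $i$ and every $0<a<\operatorname{ess\,sup}g$.*

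Proof: The functions $g$ and $F_k^i$ are at most $\max_jf_j$, so they are integrable, and $F_k^i>0$ wherever $g>0$. Thus beliefs are well defined. Take $a<b<\operatorname{ess\,sup}g$ and $\ell=\pi(g>b)>0$. Once $r^ks_k\ge1$, the numerator in (4) is at most $a^{r^ks_k-1}\int g\,d\pi$. So (4) holds with the extra constant factor $a^{-1}\int g\,d\pi$. ∎

This also proves Theorem 1.1 of Anunrojwong and Sothanaphan (2018). There the prior has a positive density on $\mathbb R^d$, the $f_j$ are continuous and bounded, $g$ has a unique maximizer, and the supremum of $g$ outside some bounded set is less than $\max g$. These assumptions give $\operatorname{ess\,sup}g=\max g>0$, and they place the complement of each neighbourhood of the maximizer inside a set $\{g\le a\}$ with $a<\max g$.

## 4 Application: Ties between modes

We now use Theorem 1(a) to show that the common limit asserted by LR can fail when $M$ has two points, even for smooth and strictly positive posteriors.²

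Let $T$ be symmetric, and let $v$ be a positive column vector with $Tv=rv$, so that $v$ is parallel to $\alpha$. Let $u$ be orthogonal to $v$, with $Tu=\theta u$. Take

$$h_0^j(\omega)\propto\exp\big(-v_j\,\omega(1-\omega)+u_j\,\omega\big).$$

The terms in $u$ cancel in $g$, so $M=\{0,1\}$. By (2),

$$h_k^i(\omega)\propto\exp\big(-r^kv_i\,\omega(1-\omega)\big)\,\exp\big(\theta^ku_i\,\omega\big).$$

The first factor, once normalized, is the belief that arises when $u=0$. It is symmetric about one half, so by Theorem 1(a) it converges in distribution to equal masses on $0$ and $1$. Along any infinite sequence of rounds in which $\theta^ku_i$ equals a constant $z$, the second factor is the fixed continuous function $e^{z\omega}$. Along that sequence, therefore,

$$\mu_k^i\ \to\ \frac{1}{1+e^z}\,\delta_0+\frac{e^z}{1+e^z}\,\delta_1, \tag{5}$$

where $\delta_x$ is the point mass on $x$.

**Example 2:** Permanent disagreement: In the star of Example 1, take $v=(\sqrt2,1,1)$, $r=1+\sqrt2$, $u=(0,1,-1)$ and $\theta=1$. By (5), all three beliefs converge. The limits assign to the state $1$ the three different probabilities $\frac12$, $\frac{e}{1+e}$ and $\frac1{1+e}$.

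**Example 3:** Permanent oscillation: Consider a star with centre 1 and four leaves, in which everyone also hears herself. Take $v=(2,1,1,1,1)$, $r=3$, $u=(-2,1,1,1,1)$ and $\theta=-1$. Then (5) holds with $z=u_i$ in even rounds and with $z=-u_i$ in odd rounds. Since every $u_i\neq0$, nobody's belief converges.

Such ties are exceptional, by a standard convexity argument.

**Remark 2:** *In the model of Section 2, replace $h_0^1$ by the density proportional to $e^{z\omega}h_0^1(\omega)$. For all but countably many real $z$ the mode is unique, so Theorem 1(b) applies.*

Proof: Let $g$ be formed from the original posteriors. The function $V(z)=\max_\omega\{\log g(\omega)+\alpha_1z\omega\}$ is finite and convex, and the maximizers are the modes after the replacement. Each maximizer $\omega$ gives a subgradient $\alpha_1\omega$ of $V$ at $z$. Two modes thus produce a kink, and a convex function has at most countably many kinks. ∎

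---
² Anunrojwong and Sothanaphan (2018) already point out that consensus can fail under this updating rule, and they assume a unique maximizer in their Theorem 1.1. The purpose of our examples is to show that it fails under the exact hypotheses of LR.

## References

Anunrojwong, J. and N. Sothanaphan (2018), "Naive Bayesian Learning in Social Networks," *Proceedings of the 19th ACM Conference on Economics and Computation*. Full version, to which our numbering refers: arXiv:1805.05878.

Biswas, S. (2022), "Various Proofs of the Fundamental Theorem of Markov Chains," arXiv:2204.00784.

Hwang, C.-R. (1980), "Laplace's Method Revisited: Weak Convergence of Probability Measures," *Annals of Probability* 8(6), 1177–1182.

Levy, G. and R. Razin, "A Simple Bayesian Heuristic for Social Learning and Groupthink," working paper, LSE.

Levy, G. and R. Razin (2018), "Information Diffusion in Networks with the Bayesian Peer Influence Heuristic," *Games and Economic Behavior* 109, 262–270.

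Meyer, C. D. (2000), *Matrix Analysis and Applied Linear Algebra*, SIAM.

Rahimian, M. A. and A. Jadbabaie (2016), "Bayesian Heuristics for Group Decisions," arXiv:1611.01006.
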